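# WHICH CERTIFICATES PROVE THAT A MULTIPLIER RELAXATION IS EXACT?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the standard multiplier relaxation of robust performance for full ellipsoidal blocks, repeated blocks in intersections of disks and circles, and polytopic blocks. Scherer proved that it is exact if it has an infeasibility certificate of rank one. We assign to every certificate an explicit weight, which vanishes in rank one, and prove that weight at most two suffices. For complex data this bound is sharp for every block structure, provided that the uncertainty sets are nonempty and no repeated parameter ranges over the whole Riemann sphere. Each such structure therefore belongs to one of three explicit classes: the relaxation is always exact, or certificates guarantee exactness precisely up to rank two, or they do so only in rank one.

**Keywords:** Robust performance, full block S-procedure, exact relaxations, dual certificates, linear matrix inequalities

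## 1. INTRODUCTION

Multipliers replace a robust performance problem by a linear matrix inequality (LMI) whose feasibility guarantees performance. If the LMI is infeasible, a solver returns a dual certificate. One then needs to know whether performance really fails or whether the multiplier class was too small.

For the structured singular value, the structures on which this doubt never arises are known. With $m_r$ repeated real, $m_c$ repeated complex and $m_C$ full blocks they are given by $2(m_r+m_c)+m_C\le3$ (Packard and Doyle, 1993; Meinsma *et al.*, 1997). The generalized KYP lemma covers one repeated parameter on a circle or an arc (Iwasaki *et al.*, 2000; Iwasaki and Hara, 2005). Scherer (2003) treated a much larger class, which includes intersections of disks and matrix polytopes. His main theorem says that a certificate of rank one proves failure of performance, and he listed three structures that are always exact. Later tests accept a dual solution which is annihilated by the loop equation of one admissible uncertainty, or which has been split into such pieces (Scherer, 2005; Scherer, 2006). Rank conditions for other dual LMIs appear in (Ebihara *et al.*, 2009).

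These results do not say how far the rank one hypothesis can be weakened for a given structure, nor which structures in Scherer's class are always exact. We answer both questions for complex data, under the two nondegeneracy assumptions in the abstract. Theorem 1 is a test for certificates of any rank which contains both theorems of (Scherer, 2003). Theorem 2 supplies a counterexample for every structure and rank that the test does not cover.

## 2. THE ROBUST PERFORMANCE TEST

At a fixed frequency the plant is a complex matrix $H$ that defines
$$z=Aw+B\xi,\qquad \eta=Cw+D\xi .$$
The loop is closed by $w_k=\Delta_kz_k$, $k=1,\dots,m$, with $p_k\times q_k$ blocks $\Delta_k\in\boldsymbol\Delta_k$. We write this as $x_k:=\mathrm{col}(w_k,z_k)\in\Gamma(\Delta_k)$, where $\Gamma$ denotes the graph. The sets $\boldsymbol\Delta_k$ and the multiplier cones $\boldsymbol P_k$ are those of (Scherer, 2003). We omit $k$ when a single block is discussed.

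**Full blocks.** A nonsingular Hermitian matrix $P^f$ with negative definite left-upper block is given. The set $\boldsymbol\Delta$ consists of all $\Delta$ with $P^f\ge0$ on $\Gamma(\Delta)$, and $\boldsymbol P=\{\tau P^f:\tau\ge0\}$.

**Repeated blocks.** Let $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$, $v_\delta=\mathrm{col}(\delta,1)$ and $v_\infty=\mathrm{col}(1,0)$. For a Hermitian $2\times2$ matrix $P$ put $P(\delta)=v_\delta^*Pv_\delta$. Given are such matrices $P_0,\dots,P_N$ with negative determinants, where $P_0=0$ is also allowed. Then $\Delta=\delta I_n$ has the graph $v_\delta\otimes\mathbb C^n$, with $\delta$ in
$$\boldsymbol\delta=\{\delta\in\hat{\mathbb C}:\ P_0(\delta)=0,\ P_j(\delta)\ge0\text{ for }j\ge1\}.$$
In particular, $\infty$ is included exactly if it satisfies the constraints. The multipliers are $\sum_jP_j\otimes D_j$ with $D_0=D_0^*$ and $D_j\ge0$ for $j\ge1$. Disks, circles and arcs are understood on $\hat{\mathbb C}$, and are closed unless stated otherwise.

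**Hull blocks.** Here $\boldsymbol\Delta=\mathrm{con}\{\Delta^1,\dots,\Delta^N\}$. The cone $\boldsymbol P$ consists of the Hermitian matrices which have a negative semidefinite left-upper block and are nonnegative on every $\Gamma(\Delta^j)$.

*Throughout, every $\boldsymbol\Delta_k$ is nonempty and no $\boldsymbol\delta_k$ equals $\hat{\mathbb C}$.*

We call $x_k$ *admissible* if it lies in $\Gamma(\Delta_k)$ for some $\Delta_k\in\boldsymbol\Delta_k$. These vectors form a closed cone. With $u=\mathrm{col}(w,\xi)$ we write $x_k=E_ku$, and we call $u$ and $x=\mathrm{col}(x_1,\dots,x_m)$ admissible if all $x_k$ are.

The performance index $P_p$ is Hermitian with a positive semidefinite right-lower block. Define $\Pi$ by $u^*\Pi u=\mathrm{col}(\xi,\eta)^*P_p\,\mathrm{col}(\xi,\eta)$. Robust performance requires, for every uncertainty, that the loop is well-posed ($\xi=0$ implies $w=0$) and that this form is negative whenever $\xi\neq0$. Since $u^*\Pi u\ge0$ for $\xi=0$, it is equivalent to
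$$u^*\Pi u<0\quad\text{for all admissible }u\ne0. \tag{1}$$
The relaxation asks for $P^{(k)}\in\boldsymbol P_k$ with
$$\Pi+\sum_{k=1}^mE_k^*P^{(k)}E_k<0. \tag{2}$$
Multipliers are nonnegative on admissible vectors, so (2) implies (1). The relaxation is *exact* if the converse holds.

## 3. WHICH CERTIFICATES ARE CONCLUSIVE?

Let $\langle P,Y\rangle=\mathrm{Tr}(PY)$ and
$$\mathcal C_k=\{Y\ge0:\ \langle P,Y\rangle\ge0\text{ for all }P\in\boldsymbol P_k\}.$$
By separation, (2) is infeasible if and only if there is a *certificate*, that is, a nonzero $M\ge0$ with
$$\langle\Pi,M\rangle\ge0,\qquad Y_k:=E_kME_k^*\in\mathcal C_k\quad\text{for all }k. \tag{3}$$

An invertible linear change of $x_k$ carries the graphs and $\mathcal C_k$ along. We may thus turn a full block into $\|\Delta\|\le1$, replace a hull block by $S_1(\Delta-\Delta^0)S_2$ with invertible $S_1,S_2$, and apply Möbius maps to $\boldsymbol\delta$. In particular, $\boldsymbol\delta$ can be made bounded.

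For a repeated block let $\mathcal K$ be the cone of $2\times2$ matrices $y\ge0$ with $\langle P_0,y\rangle=0$ and $\langle P_j,y\rangle\ge0$ for $j\ge1$. Let $K$ consist of its elements of trace one. The positive semidefinite matrices of trace one form a three-dimensional ball, whose boundary points are $y_\delta=v_\delta v_\delta^*/\|v_\delta\|^2$. Thus $K$ is the intersection of this ball with a polyhedron. Define
$$\kappa=\max_{y\in K,\ y>0}\ \dim\mathrm{span}\{P_j:\ \langle P_j,y\rangle=0,\ 0\le j\le N\},$$
and $\kappa=0$ if $K$ contains no $y>0$.

This number is at most three and is invariant under Möbius maps. If $K$ contains some $y>0$, we can move $y$ until a nonzero constraint is active, so that $\kappa\geq1$. Hence $\kappa=0$ means that $K$ is a single point $y_\delta$. If $\kappa\le2$, no $y>0$ is an extreme point of $K$, and therefore
$$K=\mathrm{con}\{y_\delta:\ \delta\in\boldsymbol\delta\}. \tag{4}$$
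For instance, $\kappa=1$ if the constraints remove pairwise disjoint open disks from $\hat{\mathbb C}$.

We call $\boldsymbol\delta$ *elementary* if it is a disk, a circle, an arc, an arc with one further point of its circle, a set of at most three points, or a set of four points not on one circle.

The *weight* $\omega_k(r)$ of block $k$ at rank $r$ is zero for $r\le1$. For $r\ge2$ it is defined by the following table.

| Weight | Block |
|---|---|
| 0 | repeated with $\kappa=0$, or hull consisting of one point |
| 1 | full, or repeated with $n=1$ and $\kappa=1$ |
| 2 | (a) repeated with $n=1$ and $\kappa=2$ |
| 2 | (b) repeated with $n\ge2$, $\kappa\in\{1,2\}$ and $\boldsymbol\delta$ elementary |
| 2 | (c) repeated with $n\ge2$, $\kappa\in\{1,2\}$ and $\boldsymbol\delta$ without interior points in $\hat{\mathbb C}$, provided that $r=2$ |
| 2 | (d) hull with more than one point which is a segment or lies in a set $\Delta^0+\mathbb C\,ab^*$ with vectors $a,b$ |
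| 3 | all other cases |

A certificate $M$ *resolves* block $k$ if the range of $Y_k$ lies in $\Gamma(\Delta_k)$ for one $\Delta_k\in\boldsymbol\Delta_k$. Its weight is
$$\omega(M)=\sum_{k\text{ not resolved}}\omega_k(\mathrm{rank}\,Y_k).$$
Certificates of rank one have weight zero.

**Theorem 1.** If there is a certificate $M$ with $\omega(M)\le2$, then (1) fails. That is, for some uncertainty in the given set the loop is not well-posed or violates the performance inequality.

**Proof.** We look for an admissible $u\ne0$ with $u^*\Pi u\ge0$. Every vector in the range of $M$ is admissible in the resolved blocks. By Lemma 4, each unresolved block contributes at least one to $\omega(M)$.

• Suppose that every unresolved block is full or is repeated with $n=1$. Let $\mathcal M$ be the compact convex set of all $M'\ge0$ of trace one whose range lies in that of $M$ and which satisfy $Y_k':=E_kM'E_k^*\in\mathcal C_k$ for all $k$. The maximum of $\langle\Pi,\cdot\rangle$ on $\mathcal M$ is nonnegative. It is attained at an extreme point $M'=SS^*$, where $S$ has $s$ independent columns.

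We impose linear conditions on a Hermitian $s\times s$ matrix $F$:

- $\mathrm{Tr}(SFS^*)=0$.
- For an unresolved full block, $E_kSFS^*E_k^*$ is orthogonal to $P^f$.
- For an unresolved scalar block with $Y_k'>0$, this matrix is orthogonal to all $P_j$ that are active at $Y_k'$.

A scalar block with singular $Y_k'$ is resolved by $M'$ and needs no condition. There are at most $1+\omega(M)\le3$ independent real conditions. If $s\ge2$, they have a solution $F\ne0$, and $S(I\pm\epsilon F)S^*\in\mathcal M$ for small $\epsilon$. This contradicts extremality. Hence $s=1$, and $u=S$ is admissible by Lemma 4.

• Otherwise there is exactly one unresolved block $k$, and it has type (b), (c) or (d). Suppose that it is not a repeated block on a disk. Lemma 5 gives $Y_k=XX^*$ with admissible columns. Write $M=SS^*$. After appending zero columns there is a unitary $U$ with $E_kSU=X$. All columns $u_i$ of $SU$ are then admissible, and $\sum_iu_i^*\Pi u_i=\langle\Pi,M\rangle\ge0$. So some nonzero column has $u_i^*\Pi u_i\ge0$.

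• In the remaining case choose coordinates for $x_k$ in which $\boldsymbol\delta$ is the unit disk, and assume that (1) holds. Let $\mathcal S$ be the space of all $u$ with $E_lu\in\Gamma(\Delta_l)$ for $l\ne k$, where the $\Delta_l$ resolve the other blocks. Let $\mathcal S_0$ be its subspace $\xi=0$. Then $\dim\mathcal S_0\ge n$, and $u\mapsto w_k$ is injective on $\mathcal S_0$ by well-posedness at $\delta=0$. Hence $\mathcal S_0$ has a basis matrix $V$ with $E_kV=\mathrm{col}(I,A_0)$. Well-posedness for $|\delta|\le1$ shows that $A_0$ has spectral radius less than one.

Let $Y_w,Y_z$ be the diagonal blocks of $Y_k$. By (4) and Lemma 4 we have $Y_z-Y_w\ge0$, so $G-A_0GA_0^*=Y_z-Y_w$ has a solution $G\ge0$. The matrix $M'=M+VGV^*$ is nonzero and has its range in $\mathcal S$. It satisfies $\langle\Pi,M'\rangle\ge0$ because $\Pi\ge0$ on $\mathcal S_0$.

The two diagonal blocks of $E_kM'E_k^*$ coincide. This matrix therefore has a factor $\mathrm{col}(ZU,Z)$ with $U$ unitary, and diagonalizing $U$ gives a factor with admissible columns. The argument of the second item, applied to $M'$, now contradicts (1). ■

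**Theorem 2.** Let $r\ge1$ and $J\subset\{1,\dots,m\}$ satisfy $\sum_{k\in J}\omega_k(r)\ge3$. Then there is a complex matrix $H$ such that, with $P_p=\mathrm{diag}(-I,I)$, property (1) holds although there is a certificate of rank at most $r$ which resolves all blocks outside $J$. The signals $\xi$ and $\eta$ can be taken scalar if $\sum_{k\in J}\omega_k(2)\ge3$, and of dimension at most two otherwise.

The proof uses the following notions. Let $p=\sum p_k$ and $q=\sum q_k$. A *supporting pair* $(P,X)$ consists of a Hermitian matrix $P$ on the space of all $x$, with $q$ positive and $p$ negative eigenvalues, and a matrix $X=\mathrm{col}(X_1,\dots,X_m)$ such that
$$x^*Px\ge0\ \text{ for admissible }x\ne0,\qquad \mathrm{Tr}(X^*PX)\le0,\qquad X_kX_k^*\in\mathcal C_k. \tag{5}$$
An admissible $x$ with $x^*Px=0$ is *tight*. The pair is an *obstruction* if both inequalities in (5) are strict. These notions do not depend on the coordinates.

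To *reduce* a block means to choose coordinates in which it is bounded, and then to discard it or to keep only a leading submatrix of $\Delta$. We reduce full blocks to the scalar unit disk and repeated blocks to size one or two. We reduce hull blocks to $\mathrm{con}\{L\Delta^jR\}$, with $L$ of full row rank and $R$ of full column rank.

**Proof.** • We first find an obstruction. Suppose that $\sum_{k\in J}\omega_k(2)\ge3$, and discard the blocks which lie outside $J$ or have weight zero. For each remaining block, Lemma 7 gives a reduction and a supporting pair $(P^{(k)},X_k)$ with two columns. It also gives a space $\mathcal F_k$ of traceless Hermitian $2\times2$ matrices, of dimension $\omega_k(2)$, whose forms vanish at $g$ whenever $X_kg$ is tight.

Unitary conjugation acts on the traceless Hermitian matrices as the full rotation group of $\mathbb R^3$. We can thus choose unitaries $U_k$ such that the spaces $U_k^*\mathcal F_kU_k$ together span all of them. Put $P=\mathrm{diag}(P^{(k)})$ and $X=\mathrm{col}(X_kU_k)$. If $Xg$ is tight, then $gg^*$ is a multiple of $I_2$, so $g=0$. Hence $XX^*$ is not a sum of matrices $xx^*$ with tight $x$.

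If $\sum_{k\in J}\omega_k(2)\le2$, then $r\ge3$ and some $k\in J$ has $\omega_k(2)=2$ and $\omega_k(3)=3$. We discard all other blocks, and Lemma 8 gives a supporting pair with the same property and three columns.

In either case Lemma 6 yields an obstruction $(P,X)$ for the original structure, with two or three columns respectively, and with $X_k=0$ for $k\notin J$.

• Return to the original coordinates, write $X_k=\mathrm{col}(W_k,Z_k)$, and let $W=\mathrm{col}(W_k)$. We can arrange $W\ne0$ as follows. By (5), some $X_k$ has an inadmissible column. If $W=0$, this block is not repeated, since Lemma 4 would then give $0\in\boldsymbol\delta_k$. Any $\Delta_k\in\boldsymbol\Delta_k$ satisfies $\Delta_kZ_k\ne0$, and we replace $W_k$ by $\epsilon\Delta_kZ_k$. For full and hull blocks the condition $X_kX_k^*\in\mathcal C_k$ is convex in $W_k$, so the pair remains an obstruction for small $\epsilon>0$.

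Without changing $XX^*$ we may also assume that $X$ has $s$ independent columns. Lemma 4 excludes $s=1$.

• We now build $H$. For a suitable $\epsilon>0$ the matrix $X^*PX+\epsilon I$ is traceless. It therefore equals $\Xi^*\Xi-\Theta^*\Theta$, where $\Xi$ and $\Theta$ have $s-1$ rows and equal Frobenius norms. A small perturbation of $\Xi$ and $\Theta$ achieves
$$X^*PX-\Xi^*\Xi+\Theta^*\Theta<0,\qquad\|\Theta\|_F>\|\Xi\|_F .$$
Since $W\ne0$, it can also give $\mathrm{col}(W,\Xi)$ full column rank.

The form $x^*Px-\|\xi\|^2+\|\eta\|^2$ has $p+s-1$ negative squares and is negative definite on the range of $\mathrm{col}(X,\Xi,\Theta)$. Add columns to obtain a basis of a negative definite subspace of dimension $p+s-1$. Perturb the added columns so that the $(w,\xi)$-rows of this basis form a nonsingular matrix. The subspace is then the graph of a matrix $H$.

For admissible $u\ne0$ we obtain $\|\eta\|^2-\|\xi\|^2<-x^*Px\le0$, which is (1). On the other hand, $M=\mathrm{col}(W,\Xi)\,\mathrm{col}(W,\Xi)^*$ has rank $s$ and satisfies (3) with $Y_k=X_kX_k^*$. ■

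Call the rank $r$ *conclusive* for a structure if, for all complex $H$ and all indices $P_p$ as in Section 2, the existence of a certificate of rank at most $r$ implies that (1) fails. The weights are nondecreasing in $r$ and constant for $r\ge3$. The two theorems therefore give the following classification.

**Corollary 3.** The rank $r$ is conclusive if and only if $\sum_k\omega_k(r)\le2$. Exactly one of the following cases occurs.

- If $\sum_k\omega_k(3)\le2$, the relaxation is always exact.
- If one block has type (c) but not type (b) and all others have weight zero, then rank two is conclusive and rank three is not.
- For every other structure only rank one is conclusive.

Weight zero in Theorem 1 is the test of (Scherer, 2005) specialized to our problem. Two full blocks, or one disk, circle, arc or segment, are the always exact structures of (Scherer, 2003), from which we took the Lyapunov correction for the disk. If the performance channel is counted as one full block, the weights reproduce the formula of (Meinsma *et al.*, 1997).

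Several other ingredients have precedents. The dimension count is due to Barvinok (1995) and Pataki (1998). Its use for constraints that cannot be active together is familiar from the theory of rank-one generated cones (Argue *et al.*, 2023). The unitary factorization for circles follows (Rantzer, 1996), and the decomposition for an arc with one point is a quadratic case of the moment problem solved by Sun and Zalar (2025). Formula (6) below and the special role of simplices are known from minimal operator systems (Fritz *et al.*, 2017). Intersections of disks are studied as $K$-spectral sets in (Badea *et al.*, 2009). Three traceless forms on $\mathbb C^2$ underlie the Morton–Doyle counterexample, as explained by Troeng (2020).

To our knowledge, the weighted test, the cases (c) and (d) beyond elementary sets and segments, and the converse for all structures are new. Theorem 2 concerns complex data and the multipliers of Section 2. Further exact cases arise for real data (Troeng, 2020), and unions of intervals can be treated exactly with other LMIs (Pipeleers *et al.*, 2014).

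## 4. AN EXAMPLE

Let $\Delta=\mathrm{col}(\delta_1,\delta_2)$ with $\delta_1,\delta_2\in[-1,1]$ be one hull block. Its weight at rank two is three. Consider the plant
$$z=\tfrac12(w_1-iw_2)+\xi,\qquad\eta=w_1+iw_2-z .$$
With $\phi=\delta_1+i\delta_2$, the closed loop is $\eta=(\phi-1)(1-\bar\phi/2)^{-1}\xi$. Since
$$|\phi-1|^2-2|1-\bar\phi/2|^2=|\phi|^2/2-1,$$
the worst-case gain is $\sqrt2$.

For the four vertices $d_j$ put $c_j=(d_{j1}-id_{j2})/\sqrt2$ and $Q_j=\frac14(1\ \ c_j)^*(1\ \ c_j)$. Formula (6) with $Z=(1\ \ 0)$ shows that $XX^*\in\mathcal C$ for the matrix $X$ with columns $\mathrm{col}(0,0,1)$ and $\mathrm{col}(1,-i,0)/\sqrt2$. These columns correspond to $(\xi,\eta)=(1,-1)$ and $(0,\sqrt2)$. For $P_p=\mathrm{diag}(-\gamma^2,1)$ they define a certificate of rank two whenever $\gamma^2\le3$. So no multiplier proves a bound below $\sqrt3$.

If the same square describes one complex scalar $\Delta=\delta_1+i\delta_2$, the block has type (d) and the relaxation is exact for every plant.

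The bounds $1\le|\delta|\le2$, imposed as two inequalities, illustrate all three cases of Corollary 3. Two non-repeated complex parameters of this kind always give an exact relaxation. For one repeated real parameter the largest conclusive rank is two. For one repeated complex parameter it is one.

## 5. CONCLUSIONS

The rank one hypothesis in Scherer's exactness theorem can be replaced by the bound $\omega(M)\le2$. For complex data and the block classes of Section 2, the resulting rank thresholds cannot be raised for any structure. In particular, the structures for which this robust performance relaxation is always exact are determined completely.

## 6. AUXILIARY RESULTS

For a single block we partition $X=\mathrm{col}(W,Z)$. For a repeated block and $h\in\mathbb C^n$ we put $Y[h]=(I_2\otimes h)^*Y(I_2\otimes h)$. We often use that two factors of the same matrix $XX^*$ differ by a right unitary factor once zero columns have been appended.

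**Lemma 4.**

1. For a repeated block, $Y\ge0$ lies in $\mathcal C$ if and only if $Y[h]\in\mathcal K$ for all $h$.
2. For a hull block, $XX^*\in\mathcal C$ if and only if
$$W=\sum_j\Delta^jZQ_j\quad\text{for some }Q_j\ge0\text{ with }\sum_jQ_j=I. \tag{6}$$
3. For every block, $xx^*\in\mathcal C$ if and only if $x$ is admissible. If $Y\in\mathcal C$ and $\omega(\mathrm{rank}\,Y)=0$, then the range of $Y$ lies in $\Gamma(\Delta)$ for one $\Delta\in\boldsymbol\Delta$.

**Proof.** Item 1 follows from $\langle P\otimes hh^*,Y\rangle=\langle P,Y[h]\rangle$.

For item 2, note that $\mathrm{diag}(-I,cI)$ with large $c$ satisfies the inequalities defining $\boldsymbol P$ strictly. By conic duality, $XX^*\in\mathcal C$ therefore means that
$$XX^*+\mathrm{diag}(M_0,0)=\sum_j\mathrm{col}(\Delta^j,I)\,M_j\,\mathrm{col}(\Delta^j,I)^*$$
for some $M_0,M_j\ge0$. Given (6), take $M_j=ZQ_jZ^*$ and $M_0=\sum_j(\Delta^jZ-W)Q_j(\Delta^jZ-W)^*$.

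Conversely, the identity yields factors $Z_j$ of $M_j$, a factor $W_0$ of $M_0$ and a unitary $U$ with
$$\begin{pmatrix}W&W_0\\Z&0\end{pmatrix}=\begin{pmatrix}\Delta^1Z_1&\cdots&\Delta^NZ_N\\Z_1&\cdots&Z_N\end{pmatrix}U .$$
Let $\mathrm{col}(C_1,\dots,C_N)$ be the first block column of $U$. Then $W=\sum_j\Delta^jZ_jC_j$, and right-multiplication with $U^*$ gives $Z_j=ZC_j^*$. Hence (6) holds with $Q_j=C_j^*C_j$.

In item 3, admissibility clearly implies $xx^*\in\mathcal C$. For the converse, a normalized full block gives $\|w\|\le\|z\|$, and a hull block gives (6) with scalar $Q_j$. For a repeated block, the vectors $(I_2\otimes h)^*x$ form a subspace of $\mathbb C^2$ which consists of multiples of vectors $v_\delta$ with $\delta\in\boldsymbol\delta$. Since $\boldsymbol\delta\ne\hat{\mathbb C}$, its dimension is at most one, so $x$ is admissible.

This proves the last claim for rank at most one. For a hull of one point it follows from (6). If $K=\{y_\delta\}$ and $e\perp v_\delta$, then $e^*Y[h]e=0$ for all $h$, so the range of $Y$ lies in $v_\delta\otimes\mathbb C^n$. ■

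**Lemma 5.** Let $Y\in\mathcal C$. Suppose that the block has type (b) and $\boldsymbol\delta$ is not a disk, or that it has type (c) and $Y$ has rank two, or that it has type (d). Then $Y=XX^*$ for some $X$ with admissible columns.

**Proof.** For the types (b) and (c), relation (4) shows that $\langle P,Y[h]\rangle\ge0$ whenever $P(\delta)\geq0$ on $\boldsymbol\delta$.

*Type (b), finite sets.* The matrices $y_\delta$, $\delta\in\boldsymbol\delta$, are linearly independent. The coefficients of $Y[h]$ with respect to them are therefore nonnegative Hermitian forms $h^*M_\delta h$. By polarization $Y=\sum_\delta y_\delta\otimes M_\delta$, and it suffices to factor each $M_\delta$.

*Type (b), infinite sets.* After a Möbius map, $\boldsymbol\delta=\mathcal I\cup\{\infty\}$, where $\mathcal I$ is $\mathbb R$, $[0,\infty)$ or $[-1,1]$. A real affine function of $\delta$ which is nonnegative on $\mathcal I$ is represented by a matrix $P$ with $P(\infty)=0$, and so is nonnegative on $\boldsymbol\delta$. Applying this to $\pm\mathrm{Im}\,\delta$ shows that $WZ^*$ is Hermitian for every factor of $Y$.

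Choose a factor with $W=(W_1\ W_2)$ and $Z=(Z_1\ 0)$, where $Z_1$ has full column rank. From $W_1Z_1^*=Z_1W_1^*$ we get $W_1=Z_1T$ with $T$ Hermitian. The affine functions that define $\mathcal I$ show that the eigenvalues of $T$ lie in $\mathcal I$. After diagonalizing $T$, the columns of $\mathrm{col}(W_1,Z_1)$ are admissible. Those of $\mathrm{col}(W_2,0)$ are admissible with $\delta=\infty$.

*Type (c).* Make $\boldsymbol\delta$ bounded and take a factor with two columns. Then $WW^*\le cZZ^*$ for some $c$, so $W=ZT$ with a $2\times2$ matrix $T$. If $Z$ has rank at most one, then $Y=y\otimes hh^*$ with $y\in\mathcal K$, and (4) applies.

Otherwise we may assume that $T=\begin{pmatrix}\lambda&a\\0&\mu\end{pmatrix}$. For each $\tau\in\mathbb C$ there is an $h$ with $h^*Z=(\tau\ \ 1)$, and then
$$Y[h]=|\tau|^2v_\lambda v_\lambda^*+v_{\mu+a\tau}v_{\mu+a\tau}^*\in\mathcal K .$$
Taking $\tau=0$ gives $\mu\in\boldsymbol\delta$. Since $\mu$ is not an interior point, some nonzero $P_j$ vanishes at $\mu$. Its gradient there is nonzero because $\det P_j<0$. The inequality $|\tau|^2P_j(\lambda)+P_j(\mu+a\tau)\ge0$ for all small $\tau$ thus forces $a=0$. Now $h^*Z=(1\ \ 0)$ gives $\lambda\in\boldsymbol\delta$, so both columns are admissible.

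*Type (d).* Write $\Delta^j=\Delta^0+\delta_j\Delta'$. By (6), $W=\Delta^0Z+\Delta'ZT$ with $T=\sum_j\delta_jQ_j$. For a segment we can take $\mathrm{con}\{\delta_j\}=[0,1]$. Then $0\le T\le I$, and we diagonalize $T$.

Let $\Delta'=ab^*$ and $\zeta=b^*Z$. If $\zeta=0$, all columns are admissible. Otherwise scale to $\|\zeta\|=1$, and put $\lambda_j=\zeta Q_j\zeta^*$ and $c=\sum_j\lambda_j\delta_j$. Since $\sum_j(\delta_jI-T)Q_j(\delta_jI-T)^*\ge0$, we obtain
$$\begin{pmatrix}\zeta T\\\zeta\end{pmatrix}\begin{pmatrix}\zeta T\\\zeta\end{pmatrix}^*=\begin{pmatrix}t&c\\\bar c&1\end{pmatrix}\quad\text{with}\quad|c|^2\le t\le\sum_j\lambda_j|\delta_j|^2 .$$
This matrix is a convex combination of $v_cv_c^*$ and $\sum_j\lambda_jv_{\delta_j}v_{\delta_j}^*$. After appending zero columns, there is hence a unitary $U$ such that each column of $\mathrm{col}(\zeta T,\zeta)U$ is a multiple of some $v_\delta$ with $\delta\in\mathrm{con}\{\delta_j\}$. As $W=\Delta^0Z+a\zeta T$, the columns of $XU$ are admissible. ■

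**Lemma 6.** Let $(P,X)$ be a supporting pair for a reduced structure, and suppose that $XX^*$ is not a sum of matrices $xx^*$ with tight $x$. Then the reduced and the original structure both have an obstruction with the same number of columns. In the latter, $X_k=0$ for the discarded blocks.

**Proof.** The sums in question form a closed convex cone, since the tight unit vectors form a compact set. Separate $XX^*$ from this cone and add a small multiple of $I$. This gives a Hermitian $R$ with $\mathrm{Tr}(X^*RX)<0$ which is positive on all nonzero tight vectors. On the compact set of admissible unit vectors with $x^*Rx\le0$, the form $P$ has a positive lower bound. Hence $(P',X')=(P+\epsilon R,X)$ is an obstruction for the reduced structure if $\epsilon>0$ is small.

Split the original variables into the retained part $x'$ and the removed parts $w'',z''$, and consider the form
$$x'^*P'x'+c\|z''\|^2-\epsilon'\|w''\|^2 .$$
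It has the required inertia. If $x\ne0$ is admissible and $z''=0$, then $x'$ is admissible for the reduced structure, and $x'\neq0$ because all blocks are bounded. By compactness, the form is positive on all nonzero admissible vectors if we first take $c$ large and then $\epsilon'>0$ small.

Extend $X'$ by zero rows, except in the retained hull blocks. There extend $Z$ by zero rows and define $W$ by (6) with the same $Q_j$. The extension satisfies $X_kX_k^*\in\mathcal C_k$. Its $z''$-rows vanish, so the trace in (5) stays negative. ■

**Lemma 7.** A block of weight $\omega=\omega(2)\ge1$ has a reduction with the following property. There are a supporting pair $(P,X)$ with two columns and an $\omega$-dimensional space $\mathcal F$ of traceless Hermitian $2\times2$ matrices such that $g^*Fg=0$ for all $F\in\mathcal F$ whenever $Xg$ is tight.

**Proof.** For $\omega=3$ it suffices to show that $Xg$ is tight only for $g=0$. For $\omega=2$ it suffices that tightness implies $g_1g_2=0$, since $\mathcal F$ can then be the space of Hermitian matrices with zero diagonal.

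*Case 1: full blocks.* For the scalar unit disk take $P=\mathrm{diag}(-1,1)$, $X=I$ and $\mathcal F=\mathbb RP$.

*Case 2: repeated blocks with $n=1$ or $\kappa=3$.* Here $\omega=\kappa$. Reduce to $n=1$ and let $y>0$ attain the maximum in the definition of $\kappa$. Let $P\ne0$ be a combination of all active $P_j$ with positive coefficients. It is indefinite because $\langle P,y\rangle=0$. All active forms vanish at a tight vector. So we take $X=y^{1/2}$ and let $\mathcal F$ be spanned by the matrices $X^*P_jX$ with active $P_j$.

*Case 3: repeated blocks with $n\ge2$ and $\omega=2$.* Some $P_j\ne0$ is active at some $y>0$ in $K$. By (4) it vanishes at two distinct points $a,b\in\boldsymbol\delta$. Reduce to $n=2$ and take $P=P_j\otimes I_2$ and $X=(v_a\otimes e_1\ \ v_b\otimes e_2)$. Then $Xg$ is admissible only if $g_1g_2=0$.

*Case 4: hull blocks with $\omega=2$.* Reduce to a scalar block with more than one point. After an affine change it lies in $\mathrm{Im}\,\delta\ge0$ and meets the real axis in $[0,1]$. For large $c$, the strictly concave function $P(\delta)=\mathrm{Re}\,\delta-|\delta|^2+c\,\mathrm{Im}\,\delta$ is positive on the block except at $0$ and $1$, where it vanishes. Its matrix is indefinite. With $X=(v_0\ \ v_1)$, tightness implies $g_1g_2=0$.

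*Case 5: the remaining repeated blocks.* Now $n\ge2$, and $\boldsymbol\delta$ has interior points but is not a disk. In particular $P_0=0$. Reduce to $n=2$ with bounded $\boldsymbol\delta$, scale to $\det P_j=-1$ for $j\geq1$, and delete duplicates.

Let $\Omega$ be a component of the open set where all these $P_j$ are positive. We claim that $\min_jP_j$ is attained twice at some point of $\Omega$. Otherwise the same $P_j$ is minimal on all of $\Omega$ and hence vanishes on its boundary. Then $\Omega$ is the entire open disk $\{P_j>0\}$, and $\boldsymbol\delta$ is a disk, which was excluded. After a translation and renumbering we thus have
$$0<a:=P_1(0)=P_2(0)\le P_j(0)\quad\text{for all }j\geq1. \tag{7}$$

Put $T=ae_1e_2^*$, $X=\mathrm{col}(T,I)$ and $P_j=\begin{pmatrix}\alpha_j&\beta_j\\\bar\beta_j&\gamma_j\end{pmatrix}$. Direct calculation gives $\langle P_j,XX^*[h]\rangle=h^*S_jh$ with
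$$S_j=\begin{pmatrix}\gamma_j+\alpha_ja^2&a\bar\beta_j\\a\beta_j&\gamma_j\end{pmatrix},\qquad\det S_j=\gamma_j^2-a^2 .$$
By (7) all $S_j$ are positive semidefinite, so $XX^*\in\mathcal C$. For $j=1,2$ the vector $h_j=\mathrm{col}(1,-\beta_j)$ lies in the kernel of $S_j$. These two vectors are independent, because $\beta_1=\beta_2$ would imply $P_1=P_2$.

The matrix $P=P_1\otimes h_1h_1^*+P_2\otimes h_2h_2^*$ is therefore congruent to $\mathrm{diag}(P_1,P_2)$, and $(P,X)$ is a supporting pair. If $g\neq0$ and $Xg$ is admissible, then $g$ is an eigenvector of $T$ and so a multiple of $e_1$. But $e_1^*X^*PXe_1=2a>0$.

*Case 6: hull blocks with $\omega=3$ in a complex line $\Delta^0+\mathbb C\Delta'$.* Here $\Delta'$ has rank at least two, so the block reduces to $\delta I_2$ with $\delta$ in a two-dimensional polygon. A vertex and its two neighbours span a triangle. Let $P_1,P_2,P_3$ be the affine functions with $\det P_j=-1$ which are nonnegative on the triangle and vanish on its respective sides, the first two sides being edges of the polygon. A point on their bisector close to the vertex, taken as the origin, satisfies (7).

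Define $T$, $X$ and $P$ as in Case 5. Only $XX^*\in\mathcal C$ needs a new argument, for which we use the classical construction from Mirman's triangle theorem. We have $S_j=\gamma_jI+\bar\beta_jT+\beta_jT^*\ge0$. The barycentric coordinates of the triangle are $c_jP_j$ with $c_j>0$. If $\delta_j$ is the vertex opposite to side $j$, then $\sum_jc_jP_j(\delta)=1$ and $\sum_j\delta_jc_jP_j(\delta)=\delta$. Substituting $T,T^*$ for $\delta,\bar\delta$ gives (6) with $Q_j=c_jS_j$.

For all other hull blocks there are two complex linearly independent differences $\Delta',\Delta''$ of vertices. If $\Delta'z$ and $\Delta''z$ are independent for some $z$, the block reduces to Case 7.

Suppose that no such $z$ exists. If $\Delta'z$ and $\Delta'\tilde z$ are independent, a comparison of $z$, $\tilde z$ and $z+\tilde z$ shows that $\Delta''$ is the same multiple of $\Delta'$ on both vectors. Thus rank $\Delta'\ge2$ would imply $\Delta''\in\mathbb C\Delta'$. By symmetry both matrices have rank one, and their ranges must coincide. Their adjoints then have different ranges, and the block reduces to Case 8.

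*Case 7: a polytope of columns $d\in\mathbb C^2$ not contained in a complex line.* The polytope has a two-dimensional face $G$ not contained in a complex line. This is clear if its real dimension is two. Otherwise take two such faces with a common edge and note that only one complex line contains this edge.

After a complex affine change, $G\subset\mathbb R^2$ and the ellipse of least area containing $G$ is the unit disk. By the theorem of John (1948) there are vertices $d_j$ of $G$ on the unit circle and weights $\lambda_j>0$ with
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jd_j=0,\qquad\sum_j\lambda_jd_jd_j^T=\tfrac12I .$$
As $G$ is a face, there is a nonzero $b\in\mathbb R^2$ such that $\mathrm{Im}(b^Td)$ is nonnegative on the polytope and vanishes there exactly on $G$. Define
$$x^*Px=|z|^2-|w_1+iw_2|^2+t\,\mathrm{Im}(b^Tw\,\bar z),\qquad X=\begin{pmatrix}0&1/2\\0&-i/2\\1&0\end{pmatrix}.$$
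The coordinates $z$, $w_1+iw_2$ and $b^Tw$ are independent. So for $t>0$ the matrix $P$ has one positive and two negative eigenvalues.

At $x=\mathrm{col}(d,1)$ the form is concave in $d$ and nonnegative on $G$. For large $t$ it is positive at all vertices outside $G$. It is then nonnegative on the polytope and vanishes there only at real unit vectors $d$. None of these is a multiple of $\mathrm{col}(1,-i)$, so $Xg$ is tight only for $g=0$. Finally, $\mathrm{Tr}(X^*PX)=0$, and (6) holds with $Q_j=\lambda_j(1\ \ c_j)^*(1\ \ c_j)$, where $c_j=d_{j1}-id_{j2}$.

*Case 8: the adjoints $d^*$ of such a polytope.* We use the standard dualization lemma. If a nonsingular Hermitian $P$ has exactly $\dim\Gamma$ positive eigenvalues, then $P>0$ on the subspace $\Gamma$ if and only if $P^{-1}<0$ on $\Gamma^\perp$. This follows from the law of inertia, since $P^{-1}\Gamma^\perp$ is the $P$-orthogonal complement of $\Gamma$.

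Case 7 and the proof of Lemma 6 give an obstruction $(P,X)$ for the columns, with the same $X$ and $Q_j$. For $w\in\mathbb C$ and $z\in\mathbb C^2$ define
$$\mathrm{col}(w,z)^*\tilde P\,\mathrm{col}(w,z)=-\mathrm{col}(z,-w)^*P^{-1}\mathrm{col}(z,-w).$$
Then $\tilde P$ has two positive eigenvalues and one negative eigenvalue, and it is positive definite on every $\Gamma(d^*)$.

On $\mathbb C^{3\times2}$ the form $\mathrm{Tr}(X^*PX)$ is nonsingular with two positive squares. It is not positive definite on the two-dimensional graph of $Z\mapsto\sum_jd_jZQ_j$. By dualization, $\mathrm{Tr}(\tilde X^*\tilde P\tilde X)\le0$ for some $\tilde X\ne0$ in the graph of the adjoint map $Z\mapsto\sum_jd_j^*ZQ_j$. By (6), $(\tilde P,\tilde X)$ is a supporting pair. It has no nonzero tight vectors, and $\tilde X$ has rank two by item 3 of Lemma 4. ■

**Lemma 8.** A block with $\omega(2)=2$ and $\omega(3)=3$, reduced to $n=2$, has a supporting pair $(P,X)$ with three columns such that $XX^*$ is not a sum of matrices $xx^*$ with tight $x$.

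**Proof.** The block is repeated, (4) holds, and $\boldsymbol\delta$ has no interior points and is not elementary. In particular $\dim K\ge2$. We first find a face $G$ of $K$, proper faces $F_1,F_2$ of $G$ of positive dimension, and singular matrices $y_i\in F_i$ such that:

- $(y_1+y_2)/2$ lies in the relative interior of $G$;
- some $V\in\mathrm{span}\,F_1\cap\mathrm{span}\,F_2$ does not lie in $\mathrm{span}(F_1\cap F_2)$.

If $\dim K=2$, take $G=K$. The set $\boldsymbol\delta$ is a finite union of arcs and points on a circle. It consists of two arcs, or has three components including an arc, or has at least four components. In each case two of its gaps $(a_1,b_1)$ and $(a_2,b_2)$ have four distinct end points, listed in cyclic order. Let $F_i$ be the chords across these gaps and $y_i=y_{a_i}$. The points $y_{b_1}$ and $y_{b_2}$ lie on opposite sides of the line through $y_1,y_2$, which gives the first property. The chords are disjoint and span two planes in a three-dimensional space, which gives the second.

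If $\dim K=3$, the polyhedron that defines $K$ lies inside the ball, since otherwise its interior would meet the sphere. So $K$ is a polytope with at least five vertices, all on the sphere. If it has a facet which is not a triangle, take that facet as $G$ and argue as above.

Otherwise take $G=K$. Its edge graph is planar, so two vertices $y_1,y_2$ are not adjacent and hence share no facet. Each lies in at least three facets. The dual graph is planar too and contains no $K_{3,3}$. Hence some facets $F_1\ni y_1$ and $F_2\ni y_2$ meet in at most one point, whereas their spans meet in a plane. Both properties follow.

Now choose $m_i>0$ in the relative interior of $F_i$, and let $R_i$ be the sum of the $P_j$ which are active at $m_i$. Then $R_i$ is nonnegative on $K$ and vanishes there exactly on $F_i$. It is nonzero and orthogonal to $m_i$, hence indefinite. The first property gives $\langle R_1,y_2\rangle>0$ and $\langle R_2,y_1\rangle>0$.

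Since $V\ne0$ is orthogonal to $R_1$ and $R_2$, it is not a combination of $y_1$ and $y_2$. Equivalently, $s_1^*Vs_2\ne0$ for unit vectors $s_i\in\ker y_i$. For $\epsilon>0$ let $t>0$ be the largest number for which
$$Y=(y_1+\epsilon m_1)\otimes e_1e_1^*+(y_2+\epsilon m_2)\otimes e_2e_2^*+tV\otimes(e_1e_2^*+e_2e_1^*)$$
is positive semidefinite. Then $Y$ is singular, so $Y=XX^*$ with three columns. Compressing $Y$ to the vectors $s_i\otimes e_i$ shows that $t|s_1^*Vs_2|\le\epsilon$.

The form $h\mapsto\langle P_j,Y[h]\rangle$ has the matrix
$$\begin{pmatrix}\langle P_j,y_1+\epsilon m_1\rangle&t\langle P_j,V\rangle\\t\langle P_j,V\rangle&\langle P_j,y_2+\epsilon m_2\rangle\end{pmatrix},$$
which vanishes for $j=0$. If $P_j$ is active at $m_1$ or $m_2$, it vanishes on that face and hence on $V$, so the matrix is positive semidefinite. Otherwise $P_j$ is positive at both $m_i$. It is also positive at one of the $y_i$, since it does not vanish on $G$. The product of the diagonal entries is then at least $c\epsilon$ with $c>0$, while $t^2=O(\epsilon^2)$. Thus $Y\in\mathcal C$ for small $\epsilon$.

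With $P=R_1\otimes e_1e_1^*+R_2\otimes e_2e_2^*$ we obtain a supporting pair $(P,X)$. A tight vector $v_\delta\otimes h$ with $h_1h_2\ne0$ has $y_\delta\in F_1\cap F_2$. In any sum of matrices $xx^*$ with tight $x$, the coefficient of $e_1e_2^*$ therefore lies in the complex span of $F_1\cap F_2$. In $Y$ this coefficient is the Hermitian matrix $tV$, which does not lie in that span. ■
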